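# Admissible cost functionals for free material design with a given number of loads

Claude

*Autonomous unpublished manuscript*

**Summary** We determine the continuous costs for which the free material design problem, with fixed ellipticity bounds and $m$ Dirichlet load cases, is solvable for every weakly lower semi-continuous objective of the states. The condition is H-lower semi-continuity of a reduced cost. For non-decreasing functions of the eigenvalues, it amounts to convexity of the reduced cost when $m\le n-1$ in conduction and $m\le n(n-1)/2$ in elasticity. Both thresholds are sharp.

**Key words** free material design, H-convergence, existence of optimal designs, multiple loads

## 1. Introduction

This paper concerns the cost functionals

$$\Phi(A)=\int_\Omega\phi(A(x))\,dx \tag{1}$$

of free material design. Here $\phi$ is continuous and $A$ is a field of conductivity or elasticity tensors on $\Omega\subset\mathbb R^n$, $n\ge2$, with $\alpha I\le A\le\beta I$.

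Barbarosie and Lopes [1] proposed lower semi-continuity of $\Phi$ under H-convergence as the hypothesis that makes the design problem well-posed. Working in conduction, they proved it for convex non-decreasing $\phi$, showed that it forces convexity among non-decreasing functions of the trace, and discarded functions of the determinant because they lack it.

We determine how far this hypothesis can be weakened. Call $\phi$ *$m$-admissible* if every design problem with $m$ loads has a solution (Section 2 gives the precise definition). Put $N=n$, $d=n-1$ in conduction, and $N=n(n+1)/2$, $d=n(n-1)/2$ in elasticity. The results are the following.

– $\phi$ is $m$-admissible if and only if a reduced cost $\phi_m\le\phi$, given by a finite-dimensional formula, defines an H-lower semi-continuous functional (Theorem 6).

– H-lower semi-continuity of $\Phi$ itself is necessary for $m\ge N$, and for no smaller $m$ (Theorems 6 and 10).

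– For $m\le d$, a non-decreasing function of the eigenvalues is $m$-admissible if and only if it becomes convex when all but $m$ eigenvalues are set equal to $\alpha$. This equivalence fails for every $d<m\le N$ (Theorems 8 and 10).

– For $m\le\min(d,N-d)$, there is an exact convexity criterion for functions of the eigenvalues that needs no monotonicity (Theorem 9). It covers up to three loads in three-dimensional elasticity.

– The cost $\det A$ is admissible for one load and not for two (Section 6).

The existence theorems for free material design that we know of give sufficient conditions: see [2] for general objectives, and [3] for compliance with a norm as cost. It is classical that a single state equation sees only part of a composite [4, 5]. It is also known that convexification describes the strong closure of the set of states when there are fewer than $n$ equations, and may fail to do so otherwise [6, 7]. These ideas underlie Section 5.

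The main new point is necessity. The objective sees only the states, whereas a lower bound on the cost requires the fluxes too. Theorem 5 bridges this gap: for a generic design, the states determine the fluxes.

## 2. Setting of the problem

Let $\Omega$ be a bounded Lipschitz domain and $0<\alpha<\beta$. In conduction, $u$ is scalar, $e(u)=\nabla u$ and $V=\mathbb R^n$. In elasticity, $u$ is a vector field, $e(u)$ is its symmetrized gradient and $V$ is the space of symmetric $n\times n$ matrices. In both cases we call $e(u)$ the strain, and $\dim V=N$.

For a unit vector $\xi$, the space

$$K_\xi=\{\sigma\in V:\sigma\xi=0\}$$

has dimension $d$ (read $\sigma\cdot\xi$ in conduction). Its orthogonal complement consists of the values taken by strains of functions of $x\cdot\xi$.

Let $M$ be the set of symmetric operators $A$ on $V$ with $\alpha I\le A\le\beta I$, and denote their eigenvalues by $\lambda_1\ge\dots\ge\lambda_N$. A *design* is a measurable map $A:\Omega\to M$. A *load* is a pair $(f,\bar u)\in H^{-1}\times H^1$. Its *state* $u(A)\in\bar u+H^1_0$ solves

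$$-\operatorname{div}\big(Ae(u)\big)=f\quad\text{in }\Omega,$$

and its *flux* is $Ae(u)$. For a fixed load, the states are bounded in $H^1$. They converge strongly when $A_k\to A$ in measure, since

$$\alpha\|e(u(A_k))-e(u(A))\|_{L^2}\le\|(A_k-A)e(u(A))\|_{L^2}. \tag{2}$$

Given $m$ loads, an *objective* is a functional $\mathcal J(A)=j(u_1(A),\dots,u_m(A))$, with $j$ real-valued and sequentially weakly lower semi-continuous on $(H^1)^m$. The design problem is

$$\min\{\mathcal J(A):\Phi(A)\le c\}. \tag{3}$$

**Definition 1** A continuous function $\phi:M\to\mathbb R$ is *$m$-admissible* if (3) has a solution for every choice of $m$ loads, every objective, and every $c$ for which the constraint can be met.

Equality constraints and Lagrange multipliers are treated in Corollary 7.

We call $\phi$ *non-decreasing* if $A\le A'$ implies $\phi(A)\le\phi(A')$. We call it *spectral* if it depends only on the eigenvalues, and then write $\phi[t_1,\dots,t_N]$ for its value at a tensor with eigenvalues $t_i$, listed in any order. In conduction, spectral means isotropic. In elasticity it is a stronger requirement than invariance under rotations of $\mathbb R^n$. Neither property is assumed unless stated.

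## 3. Basic properties

For $E=(\eta_1,\dots,\eta_m)\in V^m$ and $A\in M$, define

$$\psi(E,A)=\min\{\phi(A'):A'\in M,\ A'\eta_i=A\eta_i\text{ for all }i\},\qquad \phi_m(A)=\sup_{E\in V^m}\psi(E,A). \tag{4}$$

Thus $\psi(E,A)$ is the price of the cheapest material that responds to the strains $E$ as $A$ does. We call $\phi_m$ the *reduced cost* and put $\Phi_m(A)=\int_\Omega\phi_m(A)\,dx$.

By compactness of $M$, the function $\psi$ is bounded and lower semi-continuous, and hence so is $\phi_m$. We have $\phi_m\le\phi$, with equality for $m\ge N$. If $\phi$ is spectral, so is $\phi_m$. When $E$ and $A$ depend measurably on a point, the minimizer in (4) can be chosen measurably, by the measurable maximum theorem [8, ch. 18].

For non-decreasing costs the minimizer is explicit. It comes from Krein's smallest positive extension [9]; compare the rank-one optimal tensors of [10].

**Lemma 2** If $\phi$ is non-decreasing, then

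$$\phi_m(A)=\max\{\phi(A'):A'\in M,\ A'\le A,\ \operatorname{rank}(A'-\alpha I)\le m\}. \tag{5}$$

In particular $\phi_m$ is non-decreasing. If $\phi$ is also spectral and $m\le N$, then

$$\phi_m(A)=\gamma_m(\lambda_1,\dots,\lambda_m),\quad\text{where}\quad\gamma_m(t_1,\dots,t_m)=\phi[t_1,\dots,t_m,\alpha,\dots,\alpha]. \tag{6}$$

*Proof:* Let $T=A-\alpha I$. Given $E$, let $\Pi$ be the orthogonal projection onto the span of the vectors $T^{1/2}\eta_i$, and set $T_E=T^{1/2}\Pi T^{1/2}$. Then $0\le T_E\le T$, $\operatorname{rank}T_E\le m$ and $T_E\eta_i=T\eta_i$. The formula

$$v\cdot T_Ev=\max_{\eta\in\operatorname{span}E}\,(2v\cdot T\eta-\eta\cdot T\eta)$$

shows that $T_E$ is unchanged if $A$ is replaced by a competitor $A'$ in (4). Every competitor therefore satisfies $A'\ge\alpha I+T_E$, and $\psi(E,A)=\phi(\alpha I+T_E)$.

Conversely, let $0\le T'\le T$ have rank at most $m$. Write $T'=T^{1/2}LT^{1/2}$, where $0\le L\le I$ has rank at most $m$ and range inside that of $T$. Choose $E$ so that $\Pi$ projects onto the range of $L$. Then $T'\le T_E$, which proves (5).

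A competitor in (5) has $\lambda_i(A')\le\lambda_i(A)$ for $i\le m$ and $\lambda_i(A')=\alpha$ for $i>m$. Equality can be reached for all $i\le m$ at once, which gives (6). $\square$

In what follows, $B$ denotes a periodic field with values in $M$, $\langle\cdot\rangle$ the average over a period, and $B^*$ the effective tensor (see Section 7). The next lemma is a form of the known local representation of H-limits by periodic composites [11, 12].

**Lemma 3** Let $\chi:M\to\mathbb R$ be bounded and lower semi-continuous. The functional $\int_\Omega\chi(A)\,dx$ is H-lower semi-continuous if and only if

$$\chi(B^*)\le\langle\chi(B)\rangle\quad\text{for every periodic }B. \tag{7}$$

*Proof:* For necessity, use the sequence $B(kx)$.

For sufficiency, let $A_k$ H-converge to $A$. Pass to a subsequence which realizes the lower limit of the integrals and along which $\chi(A_k)$ converges weakly-$*$ to some $\bar\chi$. For a cube $Q\Subset\Omega$, let $A_k^Q$ and $A^Q$ be the effective tensors of the periodic extensions of $A_k|_Q$ and $A|_Q$.

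The correctors for $A_k|_Q$ are bounded in $H^1(Q)$. By Theorem 11(c), their weak limits solve the cell problems for $A|_Q$, and the fluxes converge weakly. Hence $A_k^Q\to A^Q$, and (7) gives $\chi(A^Q)\le|Q|^{-1}\int_Q\bar\chi$.

Now shrink $Q$ to a Lebesgue point $x$ of $A$ and $\bar\chi$. The bounds (12) give $A^Q\to A(x)$, so $\chi(A(x))\le\bar\chi(x)$. Integration concludes the proof. $\square$

**Lemma 4** If a spectral function $\chi$ satisfies (7), then $\chi[t_1,\dots,t_N]$ is a convex function of $(t_1,\dots,t_d,1/t_{d+1},\dots,1/t_N)$.

*Proof:* Take an orthonormal basis of $V$ whose first $d$ vectors span $K_\xi$. Laminate two diagonal tensors with normal $\xi$. By (13) and (14), the result is diagonal, with arithmetic means in the first $d$ entries and harmonic means in the others. Apply (7). $\square$

## 4. Semi-continuity and existence of solutions

Fix $m$ loads. Two designs with the same states may have different fluxes, since the equation prescribes only their divergence. We call a design $A$ *rigid* if every design with the same states as $A$ also has the same fluxes.

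**Theorem 5** For any $m$ loads, any design $A$ and any $\varepsilon>0$, there is a rigid design which differs from $A$ on a set of measure less than $\varepsilon$.

*Proof:* The designs form a complete metric space for the distance $|\{A\ne A'\}|$. Fix one of the loads and a field $\tau\in C_c^\infty(\Omega;V)$, and put

$$\delta(A)=\sup\Big\{\Big|\int_\Omega(A-A')e(u(A))\cdot\tau\,dx\Big|:\ u(A')=u(A)\Big\}.$$

We show that $\{\delta<\rho\}$ is open and dense for every $\rho>0$. The statement then follows from Baire's theorem, on intersecting over the $m$ loads, over $\rho=1/k$, and over a countable family of fields $\tau$ dense in $L^2$.

*Openness.* Let $A_k\to A$ with $\delta(A_k)\ge\rho$. Choose $A_k'$ realizing $\delta(A_k)$ up to $1/k$. A subsequence of $A_k'$ converges weakly-$*$ to a design $A'$. By (2), $A_k'e(u(A_k))$ converges weakly to $A'e(u(A))$. Hence $u(A')=u(A)$ and $\delta(A)\ge\rho$.

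*Density.* We insert into $A$ a grid of thin walls in which the flux cannot be changed.

Take a grid of mesh $h$, so small that the closed cubes meeting the support of $\tau$ lie in $\Omega$. In the interior $Q$ of each of these cubes, take a concentric closed cube $Q'$. Let $Z$ be the union of the sets $Q\setminus Q'$. For fixed $h$, its measure can be made as small as we wish.

Let $w$ be the distance to $\mathbb R^n\setminus Z$, multiplied in elasticity by a fixed unit vector. Then $w\in H_0^1$, $e(w)=0$ a.e. outside $Z$, and $e(w)\ne0$ a.e. in $Z$. Put $\nu=e(w)/|e(w)|$ in $Z$, $\mu=(\alpha+\beta)/2$, $r=(\beta-\alpha)/2$, and

$$a(x,\eta)=\begin{cases}\mu\eta+r|\eta|\,\nu(x),&x\in Z,\\ A(x)\eta,&x\notin Z.\end{cases}$$

This map is Lipschitz in $\eta$ and strongly monotone with constant $\mu-r=\alpha$. So there exists $u\in\bar u+H_0^1$ with $-\operatorname{div}a(x,e(u))=f$.

In $Z$, set $z=e(u)-|e(u)|\nu$ and $R=I-2z\otimes z/|z|^2$, with $R=I$ where $z=0$. Then $R$ is symmetric and orthogonal, and $Re(u)=|e(u)|\nu$. Consequently

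$$\tilde A=\mu I+rR\ \text{ in }Z,\qquad\tilde A=A\ \text{ elsewhere}$$

is a design, and its state is $u$.

Let $A'$ be any design with state $u$, and write $A'=\mu I+rL$ with $\|L\|\le1$. The field $s=(\tilde A-A')e(u)$ is divergence-free. Testing it with $w$ gives

$$0=r\int_Z|e(w)|\,\big(|e(u)|-Le(u)\cdot\nu\big)\,dx.$$

The integrand is non-negative, so it vanishes a.e. Since $|Le(u)|\le|e(u)|$, this forces $Le(u)=|e(u)|\nu$. Thus $s=0$ in $Z$.

Next test $s$ with a linear function multiplied by a cut-off that is supported in $Q$ and equals $1$ near $Q'$. This gives $\int_Qs\,dx=0$ for each of our cubes. Therefore

$$\Big|\int_\Omega s\cdot\tau\,dx\Big|\le\sqrt n\,h\operatorname{Lip}(\tau)\,\|s\|_{L^1}\le Ch,$$

where $C$ does not depend on $h$, $Z$ or $A'$. Choosing first $h<\rho/C$ and then thin walls proves density. $\square$

**Theorem 6** Let $\phi$ be continuous and $m\ge1$. The following are equivalent.

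(a) $\phi$ is $m$-admissible.

(b) Problem (3), if feasible, has a solution whenever the $f_i$ vanish, the $\bar u_i$ are linear, and, for some design $A_0$,

$$\mathcal J(A)=\sum_{i=1}^m\|u_i(A)-u_i(A_0)\|^2_{L^2}. \tag{8}$$

(c) $\phi_m(B^*)\le\langle\phi(B)\rangle$ for every periodic $B$.

(d) $\Phi_m$ is H-lower semi-continuous.

In particular, for $m\ge N$, the cost $\phi$ is $m$-admissible if and only if $\Phi$ is H-lower semi-continuous.

*Proof:* Clearly (a) implies (b).

*(b) implies (c).* Suppose that (c) fails. Then there are $B$, $E=(\eta_i)$ and $c$ such that

$$|\Omega|\,\langle\phi(B)\rangle<c<|\Omega|\,\psi(E,B^*).$$

Take $f_i=0$ and $\bar u_i$ linear with $e(\bar u_i)=\eta_i$. The constant design $B^*$ has strains $E$. Approximate it by rigid designs, using Theorem 5. By (2), their strains converge to $E$, a.e. along a subsequence. By Fatou's lemma and the lower semi-continuity of $\psi$, one of these designs, say $A_0$, satisfies

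$$\int_\Omega\psi(E_0,A_0)\,dx>c>|\Omega_0|\,\langle\phi(B)\rangle+\int_{\Omega\setminus\Omega_0}\phi(A_0)\,dx. \tag{9}$$

Here $E_0(x)$ lists the strains of $A_0$, and $\Omega_0=\{A_0=B^*\}$.

Consider the objective (8). If $\mathcal J(A)=0$, rigidity makes $A(x)$ a competitor for $\psi(E_0(x),A_0(x))$ a.e., so $\Phi(A)>c$. It remains to find designs with $\Phi=c$ and $\mathcal J$ arbitrarily small.

Fix $\varepsilon>0$. Approximate $\Omega_0$ in measure by a finite union $U\subset\Omega$ of open cubes. Let $A^U$ equal $B^*$ in $U$ and $A_0$ elsewhere. If the approximation is close enough, then $\mathcal J(A^U)<\varepsilon$, $\Phi(A^U)>c$, and the second inequality in (9) holds with $U$ in place of $\Omega_0$.

Let $A_{k,t}$ equal $B(kx)$ in $U\cap\{x_1<t\}$ and $A^U$ elsewhere. For large $k$, its cost passes continuously from above $c$ to below $c$ as $t$ crosses a fixed bounded interval. Choose $t_k$ in that interval with $\Phi(A_{k,t_k})=c$, and a subsequence along which $t_k$ converges. By Theorems 11(a,b) and 12, $A_{k,t_k}$ H-converges to $A^U$. So $\mathcal J(A_{k,t_k})<\varepsilon$ for large $k$.

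The infimum of (8) is therefore zero and is not attained, under either of the constraints $\Phi\le c$ and $\Phi=c$.

*(c) implies (d).* Take $B$ and $E=(\eta_i)$, and let $E(y)=(\eta_i+e(w_i)(y))$ be the strains in the cell problems. Choose a measurable periodic minimizer $B'(y)$ for $\psi(E(y),B(y))$. The same $w_i$ solve the cell problems for $B'$, with the same fluxes, so $(B')^*\eta_i=B^*\eta_i$. Hence

$$\psi(E,B^*)=\psi(E,(B')^*)\le\langle\phi(B')\rangle\le\langle\phi_m(B)\rangle.$$

Take the supremum over $E$ and apply Lemma 3.

*(d) implies (a).* Take a minimizing sequence $A_k$ which H-converges to some $A$. Then $\mathcal J(A)$ does not exceed the infimum in (3). Let $E(x)$ list the strains of $A$, and choose a measurable minimizer $A'(x)$ for $\psi(E(x),A(x))$. The design $A'$ has the same states as $A$, and

$$\Phi(A')\le\Phi_m(A)\le\liminf\Phi_m(A_k)\le c.$$

So $A'$ solves (3). $\square$

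The problem is posed in [1] with an equality constraint, and also with a multiplier. Both versions can now be settled.

**Corollary 7** Let $\phi$ be continuous and $\Lambda>0$.

(i) $\mathcal J+\Lambda\Phi$ has a minimizer for every choice of $m$ loads and every objective if and only if $\phi$ is $m$-admissible.

(ii) $\min\{\mathcal J:\Phi=c\}$ has a solution for every choice of $m$ loads, every objective and every feasible $c$ if and only if both $\phi$ and $-\phi$ are $m$-admissible.

*Proof:* (i) Sufficiency is proved as in the last step above. If $\phi$ is not $m$-admissible, take the objective $\mathcal J$ and the number $c$ constructed above, and set

$$v(t)=\inf\{\Phi(A):\mathcal J(A)\le t\},\qquad v_0=\lim_{t\searrow0}v(t)\le c.$$

For $t>0$, the function $v_0-v(t)$ is bounded and non-decreasing, and it tends to $0$ with $t$. So there is a continuous $\omega$ with $\omega(0)=0$ and $\omega(t)>v_0-v(t)$ for $t>0$. The functional $\omega(\mathcal J)+\Phi$ has infimum $v_0$, yet exceeds $v_0$ at every design. The objective $\Lambda\omega(\mathcal J)$ thus gives a problem with no solution.

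(ii) Necessity follows from the construction above, applied to $\phi$ or to $-\phi$. For sufficiency, let $A$ be the H-limit of a minimizing sequence. As before, there are designs $A'$ and $A''$ with the same states as $A$ and with $\Phi(A')\le c\le\Phi(A'')$. All their convex combinations have these states, and one of them has cost $c$. $\square$

## 5. Relation to convexity

For a small number of loads, condition (d) becomes finite-dimensional.

**Theorem 8** Let $\phi$ be continuous and non-decreasing.

(i) If $\phi_m$ is convex, then $\phi$ is $m$-admissible. For spectral $\phi$ and $m\le N$, convexity of $\phi_m$ is equivalent to convexity of $\gamma_m$ on $[\alpha,\beta]^m$.

(ii) Let $m\le d$, and in elasticity assume that $\phi$ is spectral. If $\phi$ is $m$-admissible, then $\phi_m$ is convex.

*Proof:* (i) By Lemma 2, (12) and Jensen's inequality,

$$\phi_m(B^*)\le\phi_m(\langle B\rangle)\le\langle\phi_m(B)\rangle,$$

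so Theorem 6 applies.

In the spectral case, $\gamma_m$ is the restriction of $\phi_m$ to a convex set of diagonal tensors, which gives one implication. For the other we use two standard facts [13]. First, the sum of the $k$ largest eigenvalues is convex and non-decreasing on symmetric operators. Second, suppose that $x$ is weakly majorized by $x'$, that is, each partial sum of its decreasingly ordered entries is at most the corresponding sum for $x'$. Then $x$ lies, entry by entry, below a convex combination of permutations of $x'$.

By the first fact, the $m$ largest eigenvalues of an average of tensors are weakly majorized by the average of their $m$ largest eigenvalues. By the second, the convex, symmetric, non-decreasing function $\gamma_m$ respects weak majorization. So $\phi_m$ is convex.

(ii) For spectral $\phi$, apply Lemma 4 to $\phi_m$ and let only the first $m\le d$ entries vary, the others being $\alpha$. This shows that $\gamma_m$ is convex.

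For general $\phi$ in conduction, take $A=\theta A_1+(1-\theta)A_2$ and $E=(\eta_i)$. Since $m<n$, some unit vector $\xi$ is orthogonal to all the $(A_1-A_2)\eta_i$. By (13), the laminate $B$ with this normal satisfies $B^*\eta_i=A\eta_i$. Hence

$$\psi(E,A)=\psi(E,B^*)\le\phi_m(B^*)\le\theta\phi_m(A_1)+(1-\theta)\phi_m(A_2).$$

Take the supremum over $E$. $\square$

As observed in [1], monotonicity is a questionable assumption in mechanism design. The next theorem dispenses with it. For one load in conduction, it is closely related to Tartar's relaxation [5], in which only the mean of the largest eigenvalue and the harmonic mean of the smallest one appear.

For $2m\le N$, put

$$x(A)=(\lambda_1,\dots,\lambda_m),\qquad y(A)=(1/\lambda_N,\dots,1/\lambda_{N-m+1}).$$

The pair $(x(A),y(A))$ belongs to the convex set

$$D=\{(x,y)\in[\alpha,\beta]^m\times[1/\beta,1/\alpha]^m:\ x_iy_j\ge1\text{ for all }i,j\}.$$

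**Theorem 9** Let $\phi$ be continuous and spectral, and let $m\le\min(d,N-d)$. Then $\phi$ is $m$-admissible if and only if $\phi_m(A)=G(x(A),y(A))$, where $G:D\to\mathbb R$ is continuous, convex, non-decreasing for the entrywise order, and symmetric in $x$ and in $y$ separately.

*Proof:* Suppose that $G$ exists. By (12), $x(B^*)$ and $y(B^*)$ are weakly majorized by $\langle x(B)\rangle$ and $\langle y(B)\rangle$. As in the previous proof,

$$G(x(B^*),y(B^*))\le G(\langle x(B)\rangle,\langle y(B)\rangle)\le\langle\phi_m(B)\rangle,$$

and Theorem 6 applies.

Conversely, let $\phi$ be $m$-admissible and put $g(t)=\phi_m[t]$. In the variables of Lemma 4, $g$ is a bounded, lower semi-continuous, convex function on a box. It is therefore continuous [14, Theorem 10.2], and locally Lipschitz in the interior. Let $\beta>t_1>\dots>t_N>\alpha$ be a point where $g$ is differentiable, with gradient $p$.

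*The signs of the $p_i$ are ordered.* Take $i<j$. By symmetry, Lemma 4 applies with $t_i$ averaged arithmetically and $t_j$ harmonically. Join $t$ in this way to the point with $t_i$ and $t_j$ exchanged. The function $g$ is convex along this path and has equal values at its ends, so its initial derivative is non-positive:

$$\frac{t_j-t_i}{t_i}\,(t_ip_i-t_jp_j)\le0.$$

Thus $t_1p_1\ge\dots\ge t_Np_N$.

*At most $m$ of the $p_i$ are positive, and at most $m$ are negative.* Let $A=\operatorname{diag}t$. Its eigenvalues are simple, so $\phi_m$ is differentiable at $A$, with gradient $P=\operatorname{diag}p$.

The supremum defining $\phi_m(A)$ may be restricted to orthonormal $m$-tuples, and it is attained. Indeed, let $E_k\to E$ be such tuples and write $E_k=R_kE$, with orthogonal $R_k\to I$. Let $A+H$ be a minimizer for $\psi(E,A)$. For $0<\theta<1$ and large $k$, the tensor $A+\theta R_kHR_k^t$ lies in $M$, because $A$ is an interior point. It competes for $\psi(E_k,A)$. Letting $k\to\infty$ and then $\theta\to1$ shows that $\psi(\cdot,A)$ is upper semi-continuous on this compact set of tuples.

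Let $E$ be a maximizer and let $v$ be orthogonal to its span. For small $s$ of either sign,

$$\phi_m(A+s\,v\otimes v)\ge\psi(E,A+s\,v\otimes v)=\psi(E,A)=\phi_m(A).$$

Hence $v\cdot Pv=0$ on a subspace of codimension $m$, which proves the claim.

*Construction of $G$.* The two claims give $p_i\le0$ for $i>m$, and $p_i\ge0$ for $i\le N-m$. This holds a.e. in the convex set of decreasingly ordered $t$. By mollification and continuity, $g(t)\le g(t')$ for any two ordered vectors such that $t_i\le t_i'$ for $i\le m$ and $t_i\ge t_i'$ for $i>N-m$.

We may therefore define

$$G(x,y)=g(x,z,1/y_1,\dots,1/y_m),$$

where the $N-2m$ entries of $z$ are arbitrary in $[\max_j1/y_j,\ \min_ix_i]$. This function is continuous, non-decreasing, and symmetric in $x$ and in $y$.

Average two such vectors as in Lemma 4. Since $m\le d$ and $m\le N-d$, both $x$ and $y$ are averaged arithmetically. Each entry of $z$ is averaged arithmetically or harmonically, and in either case it stays in the required interval. So $G$ is convex. $\square$

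We now show that the thresholds $N$ and $d$ cannot be moved, and that the spectral hypothesis in Theorem 8(ii) is needed in elasticity.

**Theorem 10**

(i) For each $1\le m<N$, some polynomial, spectral, non-decreasing cost is $m$-admissible but not $(m+1)$-admissible.

(ii) Let $b=N\beta$. The analytic, spectral, non-decreasing cost

$$\phi(A)=\frac{S(A)}{d+S(A)},\qquad S(A)=\operatorname{tr}\big(A(bI-A)^{-1}\big),$$

is $m$-admissible for every $m$. Its reduced cost $\phi_m$ is not convex for any $m>d$.

(iii) In elasticity, some analytic, non-decreasing cost, invariant under rotations of $\mathbb R^n$, is $m$-admissible for every $m$, although none of its reduced costs is convex.

*Proof:* (i) Let $\phi(A)$ be $\operatorname{tr}A$ plus the elementary symmetric polynomial of degree $m+1$ in the numbers $\lambda_i-\alpha$. Then $\gamma_m$ is affine, so $\phi$ is $m$-admissible.

Now take $t_1=t$ and $t_N=1/s$, with $m-1$ of the other entries equal to $\beta$ and the rest equal to $\alpha$. By (6), $\phi_{m+1}$ equals

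$$\text{const}+t+\frac1s+(\beta-\alpha)^{m-1}(t-\alpha)\Big(\frac1s-\alpha\Big).$$

This function is affine in $t$ and has a non-zero mixed derivative, so it is not convex in $(t,s)$. By Lemma 4 and Theorem 6, $\phi$ is not $(m+1)$-admissible.

For (ii) and (iii) we use the translation method [15]. Take non-zero $v_1,\dots,v_k\in V$, and put $\ell(\sigma)=\sum v_i\cdot\sigma_i$ for $\sigma\in V^k$. Suppose that $\kappa>0$ satisfies

$$\ell(\sigma)^2\le\kappa|\sigma|^2\quad\text{whenever all the }\sigma_i\text{ lie in one }K_\xi. \tag{10}$$

Set $S(A)=\sum v_i\cdot A(bI-A)^{-1}v_i$, which is non-decreasing in $A$, and $q(\sigma)=2\ell(\sigma)+\kappa|\sigma|^2-\ell(\sigma)^2$. Then

$$\frac{S(A)}{\kappa+S(A)}=\max_\sigma\Big\{q(\sigma)-\kappa b\sum_i\sigma_i\cdot A^{-1}\sigma_i\Big\}. \tag{11}$$

Indeed, the expression in braces is $2\ell-\ell^2-\kappa\sum\sigma_i\cdot(bA^{-1}-I)\sigma_i$. For a given value of $\ell$, the minimum of the last sum is $\ell^2/S(A)$, and maximizing over $\ell$ gives (11).

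Given a periodic $B$ and $\bar\sigma\in V^k$, let $\sigma_i(y)$ be the fluxes of the cell problems with averages $\bar\sigma_i$. Their Fourier coefficients at a non-zero frequency parallel to $\xi$ have real and imaginary parts in $K_\xi$. So (10) and Plancherel's theorem give $q(\bar\sigma)\le\langle q(\sigma)\rangle$. Moreover,

$$\bar\sigma_i\cdot(B^*)^{-1}\bar\sigma_i=\langle\sigma_i\cdot B^{-1}\sigma_i\rangle.$$

It follows that the function (11) satisfies (7). By Theorem 6(c), it is $m$-admissible for every $m$.

(ii) Let the $v_i$ form an orthonormal basis of $V$. The squared norms of their projections onto $K_\xi$ add up to $d$, so (10) holds with $\kappa=d$. For $d<m\le N$,

$$\gamma_m(t,\dots,t)=1-\frac{d\,(b-t)}{d'b+(m-d')t},\qquad d'=d+\frac{(N-m)\alpha}{b-\alpha}<d+1\le m.$$

The second derivative in $t$ is $-2dmb\,(m-d')\,(d'b+(m-d')t)^{-3}$, which is negative. For $m>N$ we have $\phi_m=\phi_N$.

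(iii) Take $k=1$ and let $v_1\in V$ be the $n\times n$ identity matrix. A matrix in $K_\xi$ has rank at most $n-1$, so (10) holds with $\kappa=n-1$. The cost (11) is then invariant under rotations. On the segment $A_t=\alpha I+(t-\alpha)\,v_1\otimes v_1/n$, $\alpha\le t\le\beta$, formula (5) gives

$$\phi_m(A_t)=\phi(A_t)=\frac{nt}{(n-1)b+t},$$

which is strictly concave. $\square$

The cost in (ii) gives a functional that is lower semi-continuous for H-convergence but not for weak-$*$ convergence. An example of this kind is asked for in [1]. In conduction, this cost is the classical upper trace bound for a porous medium [15], solved for the volume fraction. The non-convexity of such bounds in plane elasticity is discussed in [16].

For $m>d$, Theorem 6 remains exact, but we claim no finite-dimensional criterion for general costs.

## 6. Examples

In the first two examples, $\varphi$ is a continuous non-decreasing function of one variable and $m\le N$. All three examples hold in conduction and in elasticity.

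**1.** $\phi(A)=\varphi(\operatorname{tr}A)$. This cost is $m$-admissible if and only if $\varphi$ is convex on $[N\alpha,(N-m)\alpha+m\beta]$.

Sufficiency follows from Theorem 8(i). For necessity, vary only the first entry in Lemma 4. This gives convexity on $[a+\alpha,a+\beta]$ for each $a\in[(N-1)\alpha,(N-m)\alpha+(m-1)\beta]$, and these overlapping intervals cover the stated range. The case $m=N$ in conduction is Theorem 4 of [1].

**2.** $\phi(A)=\varphi(\det A)$. By Theorem 8, this cost is $1$-admissible if and only if $\varphi$ is convex on $[\alpha^N,\alpha^{N-1}\beta]$. In particular, every feasible single-load problem (3) with cost $\int_\Omega\det A\,dx$ has a solution.

For $m\ge2$, the cost is $m$-admissible if and only if $\varphi$ is constant on $[\alpha^N,\alpha^{N-m}\beta^m]$. If $\varphi$ is constant there, so is $\phi_m$. Conversely, Lemma 4 shows that $h(t,s)=\varphi(at/s)$ is convex for each $a\in[\alpha^{N-2},\alpha^{N-m}\beta^{m-2}]$.

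Take a subgradient $p$ of maximal norm at an interior point $z=(t,s)$. Since $h$ is constant along rays, $p\cdot z=0$, and $p$ is also a subgradient at $\rho z$ for $\rho>1$ close to $1$. By homogeneity, $\rho p$ is a subgradient at $z$, so $p=0$. Hence $\varphi$ is constant on each of the overlapping intervals $[a\alpha^2,a\beta^2]$.

The obstruction found in Theorem 5 of [1] thus takes effect exactly at the second load.

**3.** Under an equality constraint, the trace and the spectral radius behave differently. Both are $m$-admissible for all $m$, so Corollary 7(ii) asks us to examine their negatives.

Laminate $\beta I$ and $\operatorname{diag}(\beta,\dots,\beta,\alpha)$ in equal proportions, as in Lemma 4. The last basis vector is an eigenvector of $B^*$, with eigenvalue $2\alpha\beta/(\alpha+\beta)$. Any tensor in $M$ that agrees with $B^*$ on this vector has trace at most

$$(N-1)\beta+\frac{2\alpha\beta}{\alpha+\beta}<\langle\operatorname{tr}B\rangle.$$

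So $-\operatorname{tr}$ violates Theorem 6(c) for $m=1$. The constraint $\int_\Omega\operatorname{tr}A\,dx=c$ therefore leaves some single-load least-squares problem without a solution.

For the spectral radius, let $m<N$. Given $E$, take $v\ne0$ orthogonal to its span, and add a non-negative multiple of $v\otimes v$ to $A$ until the largest eigenvalue is $\beta$. This shows that the reduced cost of $-\lambda_1$ is the constant $-\beta$. Every feasible problem with fewer than $N$ loads and the constraint $\int_\Omega\lambda_1(A)\,dx=c$ thus has a solution.

## 7. Recall on H-convergence and laminates

The following facts hold in conduction and in elasticity; see [11, ch. 1]. Designs $A_k$ *H-converge* to $A$ if, for every load, the states converge weakly in $H^1$ and the fluxes converge weakly in $L^2$ to those of $A$.

**Theorem 11**

(a) Every sequence of designs has a subsequence which H-converges to a design.

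(b) If two H-convergent sequences agree on an open set, their limits agree there.

(c) Let $A_k$ H-converge to $A$, and let $Q\Subset\Omega$ be an open cube. If $v_k\rightharpoonup v$ in $H^1(Q)$ and $\operatorname{div}(A_ke(v_k))=0$ in $Q$, then $A_ke(v_k)\rightharpoonup Ae(v)$ in $L^2(Q)$.

Let $B:\mathbb R^n\to M$ be measurable and periodic with respect to a cube of any size and orientation. For $\eta\in V$, the *corrector* $w$ is the periodic solution, with zero mean, of the cell problem $\operatorname{div}B(\eta+e(w))=0$. The effective tensor is defined by $B^*\eta=\langle B(\eta+e(w))\rangle$.

**Theorem 12** The designs $B(kx)$ H-converge to $B^*$, and

$$\langle B^{-1}\rangle^{-1}\le B^*\le\langle B\rangle. \tag{12}$$

Finally, let $B$ be a laminate of $A_1$ and $A_2$ with normal $\xi$. Then

$$(A_1-A_2)\eta\in K_\xi\ \Longrightarrow\ B^*\eta=\langle B\rangle\eta, \tag{13}$$

$$(A_1^{-1}-A_2^{-1})\sigma\in K_\xi^\perp\ \Longrightarrow\ (B^*)^{-1}\sigma=\langle B^{-1}\rangle\sigma. \tag{14}$$

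In the first case the cell problem is solved by the constant strain $\eta$, and in the second by the strain $B^{-1}\sigma$, whose flux is constant.
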